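# Mode Estimation with Fewer Comparisons than Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah, Choudhury, Karamchandani and Gopalan introduced two oracles for identifying the mode of a discrete distribution with prescribed confidence. One reveals the label of a sample, and the other says only whether two samples have the same label. We ask whether the second oracle can ever need fewer queries than the first. It can. In the limit of small error probability, the infimum over all distributions of the ratio of the two query complexities is $2/3$. For two labels we determine the ratio at every distribution, and it is always below $1$. For more labels, let $s$ be the combined mass of the two most likely ones. Among distributions whose other labels have mass at most $1/150$ each, comparisons can win if and only if $s>3-\sqrt6$, and the infimum of the ratio is then $(3+s^2)/(6s)$.

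## 1 Introduction

Finding the largest cluster in a population amounts to finding the mode of the label of a random member. Shah et al. (2020) study this task for a learner who may ask either for the label of a sample or whether two samples share a label. A comparison looks like the weaker query: it returns one bit and names no label, and their algorithm may spend many comparisons on one sample. Yet their lower bound for comparisons is only half of their lower bound for labels, because a comparison touches two samples. Is any of this factor of two real?

We show that part of it is. Let $R(\mathcal P)$ be the ratio of the optimal number of comparisons to the optimal number of label queries, as the error probability tends to zero. Our contributions are as follows.

(a) For two labels, we give an estimator and a matching lower bound. They determine $R(\mathcal P)$ as an explicit series, with values in $(2/3,1)$.

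(b) For any number of labels, we prove $R(\mathcal P)\ge 2/3$. By (a), this constant is best possible.

(c) We locate the point at which comparisons start to win. Among distributions with $p_1+p_2=s$ and $p_3\le 1/150$, all have $R\ge1$ if $s\le 3-\sqrt6\approx0.5505$. For larger $s$, the infimum of $R$ is $(3+s^2)/(6s)$. The condition on $p_3$ is not needed when $s\le1/3$ or $s\ge5/6$.

The lower bounds hold at every confidence level and allow arbitrary adaptive comparisons.

### 1.1 Related Work

Jain et al. (2022) found the exact asymptotic complexity of mode estimation with label queries. For comparisons, Shah et al. (2020, Theorem 6) simulate each query by two label queries, which gives $R\ge1/2$. Sarmasarkar et al. (2020) use the same reduction for heavy hitters. The comparison algorithms in these two papers sort each new sample against existing bins, an approach that cannot give $R<1$. Arnal et al. (2024) study another one-bit oracle, which tests whether a single sample lies in a chosen set.

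The constant $2/3$ is familiar from the problem of finding the majority among $n$ balls of two colours. Saks and Werman (1991) settled the worst case. Alonso, Reingold and Schott (1997) showed that the average case takes $2n/3+o(n)$ comparisons, and Chassaing (1997) found the limiting cost for biased colours. Our algorithms use the pairing scheme of this literature, and we claim no novelty for that scheme or its cost per sample. The same recursion appears in iterated von Neumann extraction (Peres 1992). Counting unbalanced components in lower bounds appears in Král', Sgall and Tichý (2008) and in Gawrychowski, Suomela and Uznański (2016).

Those works concern a fixed finite input. A mode estimator has unlimited samples and may abandon any of them, so our lower bounds must control the statistical information in an unfinished comparison graph. With more than two labels, they must also account for negative answers that only partly identify a sample.

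## 2 Problem formulation

Let $X_1,X_2,\dots$ be i.i.d. from $\mathcal P$ on $\{1,\dots,k\}$. For the analysis, order the labels so that $p_1>p_2\ge\dots\ge p_k$, with $p_2>0$. Put $p_3=0$ if $k=2$. The learner knows $k$ and uses one of two oracles.

1. **QM1:** a query $u$ returns $X_u$.
2. **QM2:** a query $\{u,v\}$ returns whether $X_u=X_v$. The learner outputs the index of a sample, and is correct if that sample has the modal label.

An estimator is **$\delta$-true** if, for every distribution on $k$ labels with a unique mode, it stops almost surely and errs with probability at most $\delta<1/2$. We allow any pair to be queried at any time. Our algorithms also obey the narrower protocol of Shah et al., in which round $n$ compares sample $n$ with earlier samples.

Logarithms are natural, and $\mathrm{kl}$ denotes binary relative entropy. Write
$$s=p_1+p_2,\qquad r=\frac{1-s}{s},\qquad t=\frac{p_1-p_2}{s}=\tanh\theta,$$
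$$\ell(x)=\mathrm{kl}\Big(\frac{1+\tanh x}{2}\,\Big\|\,\frac12\Big),\qquad d=\ell(\theta).$$
Let $Q_1^*$ and $Q_2^*$ be the infima of the expected number of queries under $\mathcal P$, over $\delta$-true estimators in the two models. It is known (Appendix A) that $Q_1^*\sim\log(1/\delta)/(sd)$ as $\delta\to0$. We study
$$R(\mathcal P)=\limsup_{\delta\to0}\frac{Q_2^*}{Q_1^*}.$$

Let $\mathcal P'$ be obtained from $\mathcal P$ by replacing both $p_1$ and $p_2$ by $s/2$. For a random object $Y$, let $\mathcal D(Y)$ be the relative entropy of its law under $\mathcal P$ with respect to its law under $\mathcal P'$. All expectations are under $\mathcal P$.

A *strategy* is a deterministic QM2 decision tree of bounded depth that compares distinct samples and never repeats a pair. We write $T$ for its transcript and $Q$ for its number of queries. The *comparison graph* has the queried pairs as edges. A sample is *fresh* until it is first queried.

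The following is a version of the usual change-of-measure argument (Kaufmann et al. 2016).

**Lemma 1.** *If $\mathcal D(T)\le\lambda\,\mathbb E Q$ for every strategy, then $Q_2^*\ge\lambda^{-1}\log\frac1{2\delta}$.*

*Proof.* Consider a $\delta$-true estimator, and let $A_n$ be the event that it stops within $n$ queries. On $A_n$ it uses at most $2n+1$ samples, including the output. So the probability that $A_n$ occurs and the output does not have label $i$ is continuous in the distribution.

For each $i\in\{1,2\}$, the distribution $\mathcal P'$ is a limit of distributions with unique mode $i$. This probability is therefore at most $\delta$ under $\mathcal P'$. Hence $\mathcal P'(A_n)\le2\delta$.

Truncate the estimator at $n$ queries, condition on its random seed, and skip redundant queries. The hypothesis and data processing give
$$\lambda\,\mathbb EQ\ge \mathrm{kl}\big(\mathcal P(A_n)\,\|\,\mathcal P'(A_n)\big).$$
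Let $n\to\infty$, so that $\mathcal P(A_n)\to1$. ∎

## 3 Mode estimation with two labels

In this section $k=2$, so $s=1$.

### 3.1 Algorithm

A *block of level $j$* is a set of $2^j$ samples known to have the same label. At most one block of each level is kept waiting.

**Algorithm 1.** In round $n=1,2,\dots$:

1. Start with the block $B=\{n\}$. While a block $B'$ of the same level is waiting, compare $n$ with a member of $B'$. If they agree, absorb $B'$ into $B$. Otherwise discard both blocks and leave the loop. If $B$ survives, it waits.
2. If $n$ is a square, compare $n$ with one member of each waiting block that does not contain it. Compute $S_n=\#\{i\le n:X_i=X_n\}$. If
$$n\,\mathrm{kl}(S_n/n\,\|\,1/2)\ge\log(2n/\delta),$$
stop and output a waiting sample with the more frequent label.

Each discarded pair of blocks contains equally many samples of the two labels. This is why $S_n$ can be computed, although the discarded samples have not been classified.

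### 3.2 Analysis

**Theorem 1.** *Algorithm 1 is $\delta$-true.*

*Proof.* It stops almost surely by the law of large numbers. By the Chernoff bound, it stops at $n=m^2$ with the wrong label ahead with probability at most $\delta/(2m^2)$. These probabilities sum to less than $\delta$. ∎

### 3.3 Query Complexity Upper bound

For $x\ge0$ define
$$c(x)=\frac{1+\tanh^2x}{2},\qquad a_j(x)=2^{-j-1}\prod_{i=0}^{j-1}c(2^ix),\qquad \chi(x)=\sum_{j\ge0}a_j(x).$$
The function $\chi$ is continuous and strictly increasing, from $\chi(0)=2/3$ to the limit $1$. It satisfies
$$2\chi(x)=1+c(x)\chi(2x).\tag{1}$$

**Theorem 2.** *As $\delta\to0$, Algorithm 1 makes at most $(\chi(\theta)+o(1))\log(1/\delta)/d$ queries in expectation.*

*Proof.* Run $n$ rounds without stopping, and let $n_j$ be the number of level-$j$ blocks formed. Given $n_j$, their labels are independent with odds $(p_1/p_2)^{2^j}$. Two of them agree with probability $c(2^j\theta)$.

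There are $\lfloor n_j/2\rfloor$ comparisons at level $j$, so $\mathbb En_{j+1}\le c(2^j\theta)\,\mathbb En_j/2$. Step 1 thus costs at most $\chi(\theta)n$ in expectation. It never costs more than $n$, since each comparison reduces the number of surviving blocks. Step 2 costs $O(\sqrt n\log n)$ in total.

Fix $\varepsilon>0$, let $n^*$ be the first square above $(1+\varepsilon)\log(1/\delta)/d$, and let $\tau$ be the final round. There is a $\gamma>0$ such that, for all small $\delta$, the stopping test succeeds at any square $n\ge n^*$ where the frequency of label $1$ is within $\gamma$ of $p_1$. Hoeffding's inequality gives $\Pr(\tau>n)\le2e^{-2\gamma^2n}$ at these squares.

Hence $\mathbb E[\tau\mathbf 1_{\tau>n^*}]=o(1)$, and the expected cost is at most $\chi(\theta)n^*+o(n^*)$. Let $\varepsilon\to0$. ∎

### 3.4 Query Complexity Lower bound

**Theorem 3.** *For $k=2$ we have $Q_2^*\ge\frac{\chi(\theta)}{d}\log\frac1{2\delta}$. Consequently $R(\mathcal P)=\chi(\theta)\in(2/3,1)$.*

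*Proof.* Fix a strategy, and let $n$ be the number of samples it touches. The transcript splits each component of the comparison graph into two sides with opposite labels. Call the difference $w\ge0$ of their sizes the *imbalance*.

Given the transcript, the components are labelled independently. The larger side has label $1$ with probability $(1+\tanh w\theta)/2$ under $\mathcal P$, and with probability $1/2$ under $\mathcal P'$. Revealing every touched label would give relative entropy $d\,\mathbb En$. By the chain rule,
$$\mathcal D(T)=d\,\mathbb En-\mathbb E\sum_{\text{components}}\ell(w\theta).\tag{2}$$

Joining components of imbalances $w\ge w'\ge1$ produces imbalance $w-w'$ with probability
$$q=\tfrac12\big(1-\tanh(w\theta)\tanh(w'\theta)\big)\le\tfrac12,\tag{3}$$
and $w+w'$ otherwise. Every other comparison leaves the nonzero imbalances unchanged.

Give a component the weight $\chi(w\theta)$ if $w\ge1$, and weight $0$ if $w=0$. A fresh sample enters as a singleton just before its first comparison. We claim that each comparison lowers the total weight by at most $1$ in expectation.

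For $w=w'$ this is (1). For $x=w\theta>y=w'\theta>0$, put $V=1-\chi\in[0,1/3]$. The claim becomes
$$V(x)+V(y)\ge(1-q)V(x+y)+qV(x-y).$$
Here $V(x)\ge V(x+y)$, and (1) gives $V(y)\ge(1-c(y))/2\ge q/2\ge qV(x-y)$. The claim follows, and therefore
$$\mathbb EQ\ge\chi(\theta)\,\mathbb En-\mathbb E\sum_{\text{components with }w\ge1}\chi(w\theta).\tag{4}$$

To compare (2) with (4), we show that $\ell/\chi$ is increasing. Apply the chain rule to two independent labels with odds $e^{2x}$, revealing first whether they agree:
$$2\ell(x)=\mathrm{kl}(c(x)\|1/2)+c(x)\ell(2x).$$
Iterating gives $\ell(x)=\sum_ja_j(x)\,\mathrm{kl}(c(2^jx)\|1/2)$.

Thus $\ell(x)/\chi(x)$ is an average, with weights proportional to $a_j(x)$, of terms that increase in both $j$ and $x$. The ratios $a_{j+1}(x)/a_j(x)=c(2^jx)/2$ increase in $x$, so the distribution of $j$ increases stochastically in $x$. Hence the average is increasing.

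It follows that $\ell(w\theta)\ge d\,\chi(w\theta)/\chi(\theta)$ for $w\ge1$. Now (2) and (4) give $\mathcal D(T)\le d\,\mathbb EQ/\chi(\theta)$. Apply Lemma 1 and Theorem 2. ∎

## 4 Mode estimation with any number of labels

Throughout this section,
$$f(s)=\frac{3+s^2}{6s}.$$
On $(0,1]$ this function decreases, with $f(3-\sqrt6)=1$ and $f(1)=2/3$.

### 4.1 Algorithm

When $k>2$, discarded blocks no longer have a known composition. Pairing is still useful, because it preserves the mode and doubles the log-odds between any two labels.

**Algorithm 2, with depth $J\ge1$.** In round $n$:

1. Run step 1 of Algorithm 1. If $B$ reaches level $J$, remove it instead of letting it wait.
2. If a block was so removed, compare $n$ with one member of each existing bin. Put $n$ in the matching bin, or in a new bin if none matches.
3. Apply the PPR-1v1 stopping rule (Appendix A) to the bin sizes. If it stops, output a member of the largest bin.

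### 4.2 Analysis

**Theorem 4.** *Algorithm 2 is $\delta$-true for every $J$.*

*Proof.* Conditioning two independent labels on equality squares their distribution and renormalizes it. Successive level-$j$ blocks therefore have i.i.d. labels with law $\mathcal P^{(j)}$ proportional to $(p_i^{2^j})_i$. This law has the same mode as $\mathcal P$. Algorithm 2 runs a $\delta$-true QM1 estimator on $\mathcal P^{(J)}$, and that estimator uses only the counts of the labels. ∎

### 4.3 Query Complexity Upper bound

**Theorem 5.** *Fix $k$, $s$ and $p_3,\dots,p_k$, with $p_3<s/2$. Then*
$$\limsup_{t\to0}R(\mathcal P)\le f(s)\exp\Big(\frac{4rp_3}{s-2p_3}\Big).$$

*Proof.* Let $s_j$ be the mass of $\{1,2\}$ under $\mathcal P^{(j)}$, and let $c_j$ be the probability that two draws from $\mathcal P^{(j)}$ agree. By Wald's identity, the expected cost $m_j$ of building one level-$j$ block satisfies
$$m_0=0,\qquad m_{j+1}=\frac{2m_j+1}{c_j}.$$
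Binning takes at most $k$ further comparisons. A second use of Wald's identity, together with Appendix A, gives
$$R(\mathcal P)\le(m_J+k)\,\frac{s\,\ell(\theta)}{s_J\,\ell(2^J\theta)}.\tag{5}$$
Since $\ell(x)\sim x^2/2$, the right side tends to $s(m_J+k)/(4^Js_J)$ as $t\to0$, with all quantities now evaluated at $t=0$.

At $t=0$ we have $c_j\ge s_j^2/2$, so
$$4^{-j-1}m_{j+1}\le s_j^{-2}\big(4^{-j}m_j+\tfrac12\,4^{-j}\big).$$
By induction,
$$4^{-J}m_J\le\Big(\frac1{2s^2}+\frac16\Big)\prod_{j\ge1}s_j^{-2}.$$
With $\zeta=2p_3/s<1$, we have $1/s_j\le1+r\zeta^{2^j-1}$. Hence $s_J\to1$, and the product is at most $\exp(2r\zeta/(1-\zeta))$. Let $J\to\infty$. ∎

### 4.4 Query Complexity Lower bound

**Theorem 6.** *The inequality*
$$Q_2^*\ge\frac{\rho}{sd}\log\frac1{2\delta}$$
*holds with*

*(a) $\rho=\min\{1,f(s)\}$, provided that $s\le1/3$, or $s\ge5/6$, or $p_3\le1/150$;*

*(b) $\rho=\frac23+\frac16(1-s)(3s-1)$, for every $\mathcal P$.*

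*In particular, it holds with $\rho=2/3$ for every $\mathcal P$.*

*Proof.* By Lemma 1, it suffices to prove $\rho\,\mathcal D(T)\le sd\,\mathbb EQ$ for every strategy.

Call a sample *major* if its label is $1$ or $2$, and *minor* otherwise. A major sample is *linked* once it has been compared with another major sample. The comparisons between major samples divide the linked samples into connected components, which we call *clusters*. Define:

- $N_i$, for $i=0,1,2$: the number of comparisons between two major samples, exactly $i$ of which were not already linked;
- $M=2N_2+N_1$: the number of linked samples;
- $U$: the number of clusters with nonzero imbalance;
- $L$: the number of minor samples that have had exactly one comparison, made with a sample that was already linked.

**Two bounds on the information.** Let $Z$ record which samples are major, together with the labels of the minor samples. It has the same law under $\mathcal P$ and $\mathcal P'$. Given $Z$, comparisons involving a minor sample have known answers, and the remaining comparisons form a two-label strategy. Applying (2) conditionally on $Z$ gives
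$$\mathcal D(T)\le\mathcal D(Z,T)\le d\,\mathbb E[M-U].\tag{6}$$

This bound is too generous when a sample differs from a linked sample and is never queried again. The strategy then cannot tell whether that sample is minor or has the other major label. Appendix B quantifies the loss:
$$\mathcal D(T)\le d\,\mathbb E[M-\kappa L],\qquad \kappa=\frac{2r}{(1+r)(1+2r)^2\log2}.\tag{7}$$

**Unbalanced clusters.** Give a cluster weight $0$, $4/9$ or $2/3$ according as its imbalance is $0$, $1$ or at least $2$. Condition on $Z$ and use (3) to bound the expected change in total weight.

- A comparison counted by $N_2$ adds at least $\frac12\cdot\frac23=\frac13$.
- A comparison counted by $N_1$ can lose weight only at imbalance $1$ or $2$. The expected losses are at most $\frac49-\frac13$ and $\frac12(\frac23-\frac49)$, both equal to $\frac19$.
- A comparison counted by $N_0$ changes the weight only if it joins two unbalanced clusters. The expected loss is at most $\frac43-\frac13=1$.

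Therefore
$$\tfrac23\,\mathbb EU\ge\mathbb E\big[\tfrac13N_2-\tfrac19N_1-N_0\big].\tag{8}$$

**Part (b).** By (6) and (8),
$$\mathbb E[N_2+N_1+N_0]\ge\tfrac23\,\mathcal D(T)/d.$$
A comparison with two fresh endpoints involves a minor sample with probability $1-s^2$. With one fresh endpoint, this probability is at least $1-s\ge(1-s^2)/2$. So if $n$ samples are touched, the expected number of comparisons involving a minor sample is at least $\frac12(1-s^2)\,\mathbb En$.

Also $\mathcal D(T)\le d\,\mathbb EM\le sd\,\mathbb En$. Adding the two kinds of comparison gives
$$\mathbb EQ\ge\Big(\frac{2s}3+\frac{1-s^2}2\Big)\frac{\mathcal D(T)}{sd},$$
which is (b).

**Part (a).** Put
$$g=\min\{r^2,\tfrac23\},\qquad \mu=\tfrac23+r+\tfrac g2,\qquad h=\begin{cases}1/(9r),&r\ge2/3,\\0,&r<2/3.\end{cases}$$
Since $r^2=2/3$ exactly when $s=3-\sqrt6$, we have $s\mu=\min\{1,f(s)\}$.

For $r\ge2/3$,
$$r\big(\mu-\tfrac23\big)\kappa\ge\frac2{\log2}\Big(\frac r{1+2r}\Big)^2\,\frac{r+2/9}{1+r}>\frac19,$$
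because the middle expression is increasing and exceeds $0.125$ at $r=2/3$. Thus $(\mu-\frac23)\kappa\ge h$ for every $r$.

Add $\frac23$ times (6) to $\mu-\frac23$ times (7), and use (8). This gives
$$\mu\,\mathcal D(T)/d\le\mathbb E[\alpha N_2+\beta N_1+N_0-hL],$$
where $\alpha=1+2r+g$ and $\beta=\frac79+r+\frac g2$. Under each of the three hypotheses in (a), Appendix C proves
$$\mathbb E[\alpha N_2+\beta N_1+N_0-hL]\le\mathbb EQ.\tag{9}$$
This proves (a). The final assertion follows from (a) for $s\le1/3$, and from (b) for $s\ge1/3$. ∎

**Corollary 7.** *The infimum of $R(\mathcal P)$ over all $k$ and $\mathcal P$ is $2/3$. Now fix $s$, and consider all distributions, on any number of labels, with $p_1+p_2=s$ and $p_3\le1/150$.*

- *If $s\le3-\sqrt6$, all of them have $R(\mathcal P)\ge1$.*
- *If $s>3-\sqrt6$, the infimum of $R(\mathcal P)$ over them is $(3+s^2)/(6s)<1$.*

*For $s\le1/3$ or $s\ge5/6$, the condition on $p_3$ may be dropped.*

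*Proof.* The lower bounds are Theorem 6. For the upper bounds, spread the mass $1-s$ equally over $k-2$ labels, apply Theorem 5, and let $k\to\infty$. For $s=1$, take $k=2$. ∎

## 5 Discussion

### 5.1 Size and source of the saving

For $\mathcal P=(0.51,0.49)$, $(0.6,0.4)$ and $(0.9,0.1)$, Theorem 3 gives $R\approx0.667$, $0.693$ and $0.905$. The saving is largest when the mode is hardest to identify.

The formula $f(s)=\frac1{2s}+\frac s6$ has a direct interpretation. The first term pays for comparing fresh samples in pairs, which also removes almost all samples with light labels. The second pays for all the higher levels of pairing.

### 5.2 Choosing the depth

The best depth in Algorithm 2 depends on $\mathcal P$, but correctness does not. To choose within a fixed range $J\le J_0$, bin $\lceil\sqrt{\log(1/\delta)}\rceil$ separate samples and minimize the plug-in value of (5). By continuity, this selects a minimizer of (5) with probability tending to one. Each depth costs $O(\log(1/\delta))$ in expectation, so the leading constant is unaffected.

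### 5.3 A heavy third label

When $1/3<s<5/6$ and $p_3>1/150$, we have only the bound in Theorem 6(b). We do not know whether $R\ge\min\{1,f(s)\}$ continues to hold there. The exact value of $R$ at a given distribution with three or more labels also remains open.

## Appendix A. The result used for QM1

Let $n_1\ge n_2$ be the two largest label counts. The PPR-1v1 rule stops when the $\mathrm{Beta}(n_1+1,n_2+1)$ density at $1/2$ is at most $\delta/(k-1)$. It outputs the most frequent label. Let $D^*$ be the infimum of $D(\mathcal P\|\mathcal Q)$ over distributions $\mathcal Q$ with a different mode.

**Theorem 8** (Jain et al. 2022, Section 3.1 and Theorems 1 and 3; the lower bound is due to Shah et al.). *Every $\delta$-true QM1 estimator makes at least $\log(1/(2.4\delta))/D^*$ queries in expectation. PPR-1v1 is $\delta$-true, and the ratio of its expected number of queries to this bound tends to $1$ as $\delta\to0$.*

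The cheapest way to let label $i$ catch up with label $1$ is to average their masses. The resulting divergence is
$$p_1\log\frac{2p_1}{p_1+p_i}+p_i\log\frac{2p_i}{p_1+p_i},$$
which decreases in $p_i$ on $[0,p_1]$. Hence $D^*=sd$.

## Appendix B. Details in proof of Theorem 6: inequality (7)

Let $Y$ consist of $Z$, $T$ and the labels of all linked samples. Given $Z$, reveal each major label when its sample becomes linked. These labels determine all the answers, so the chain rule gives $\mathcal D(Y)=d\,\mathbb EM$.

Let $\Lambda$ be the set of samples $u$ that have had exactly one comparison, answered "different", with a sample $v(u)$ that was already linked. Then $L$ counts the minor members of $\Lambda$. Also $v(u)\notin\Lambda$, since $v(u)$ has had at least two comparisons.

Let $Y'$ consist of $T$, $\Lambda$, and the information in $Y$ about samples outside $\Lambda$. Then $Y$ is equivalent to the pair $(Y',(X_u)_{u\in\Lambda})$.

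For $u\in\Lambda$, replace $X_u$ by any label other than $X_{v(u)}$. This changes neither the transcript nor the time at which any other sample becomes linked, so it leaves $Y'$ unchanged. Given $Y'$, the labels in $\Lambda$ are therefore independent, each conditioned only to differ from $X_{v(u)}$. This holds under both $\mathcal P$ and $\mathcal P'$.

If $X_{v(u)}=i\in\{1,2\}$, the conditional probabilities that $u$ is minor are
$$y_u=\frac{1-s}{1-p_i}\ \text{ under }\mathcal P,\qquad y_u'=\frac{1-s}{1-s/2}\ \text{ under }\mathcal P'.$$
They satisfy $y_u\ge1-s$ and $|y_u-y_u'|=y_ut/(1+2r)$. By the chain rule and Pinsker's inequality,
$$\mathcal D(Y)-\mathcal D(Y')\ge\mathbb E\sum_{u\in\Lambda}\frac{2y_u^2t^2}{(1+2r)^2}\ge\frac{2(1-s)t^2}{(1+2r)^2}\,\mathbb EL.$$
Finally, $\mathcal D(T)\le\mathcal D(Y')$, $1-s=r/(1+r)$, and
$$d=\sum_{m\ge1}\frac{t^{2m}}{2m(2m-1)}\le t^2\log2.$$
This proves (7).

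## Appendix C. Details in proof of Theorem 6: inequality (9)

A strategy can make a sample more likely to be major by ruling out minor labels. We use a potential to show that this does not repay its cost.

### C.1 The potential

Call a sample *free* if all its comparisons so far were with minor samples and were answered "different". Fresh samples are free, and a major sample is either free or linked. Call a minor sample *spent* if it is not free.

A minor label is *available* to a free sample $u$ if no neighbour of $u$ has that label. Let $sr_u$ be the total mass of the available labels, so $0\le r_u\le r$. Define
$$\psi_u=\begin{cases}0,&u\text{ fresh},\\ \psi_0+C(r-r_u),&\text{otherwise},\end{cases}\qquad \eta=\frac{Cp_3}{s},$$
with the following constants. The last column uses $p_3\le s/2$ and $g/r<1$.

| Case | Hypothesis | $C$ | $\psi_0$ | Consequences |
|---|---|---|---|---|
| I | $s\le\frac13$ | $1+g/r$ | $\frac13$ | $r\ge2$, $g=\frac23$, $C\le\frac43$, $\eta\le C/2$ |
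| II | $\frac13<s<\frac56$, $p_3\le\frac1{150}$ | $1+g/r$ | $\frac15$ | $r<2$, $\eta\le\frac1{25}$ |
| III | $s\ge\frac56$ | $0$ | $r+r^2$ | $r\le\frac15$, $g=r^2$, $\psi_0\le\frac6{25}$, $\eta=0$ |

Let $\Psi$ be the sum of $\psi_u$ over free major samples, with one exception. A sample in a two-vertex component of the comparison graph receives a *discount* and contributes only $(\psi_u-\frac14)_+$. Put
$$G=\alpha N_2+\beta N_1+N_0-hL+\Psi.$$
Initially $G=0$, and always $\Psi\ge0$. It suffices to show that each comparison increases $G$ by at most $1$ in expectation.

Fix the transcript so far. It determines the next pair $\{u,v\}$, and these samples are not yet adjacent.

**Lost discounts and losses from $L$.** Suppose an endpoint lies in a two-vertex component. Removing that component's discount increases $G$ by at most $\frac14$, and only if exactly one of its two samples is major. Their labels are exchangeable given the transcript, so in that event the queried sample is the minor one with probability $\frac12$. We may therefore replace this increase by a charge of $\frac12$, made only when the queried sample is the minor one. Such a sample is spent.

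Querying a sample counted by $L$ increases $G$ by $h\le\frac16$. That sample is also spent, and it does not lie in a two-vertex component.

A charge of $\frac12$ for each spent endpoint thus covers both effects. Below, the *gain* is the sum of these charges and all remaining changes in $G$, computed after the old discounts have been removed.

**Conditional laws.** Condition on all labels outside $\{u,v\}$, which determines which endpoints are free. Condition also on the labels of the endpoints that are not free. The free endpoints are then independent. A free endpoint $u$ is major with probability $1/(1+r_u)$, and has an available label $j$ with probability $(p_j/s)/(1+r_u)$.

### C.2 At most one free endpoint

If both endpoints are linked, the gain is $1$. If one is spent and the other is spent or linked, the gain is at most $1$.

**A free $u$ and a spent $v$.** We need the expected rise in $\Psi$ to be at most $\frac12$. If $u$ is fresh, it is at most $s(\psi_0+\eta)$. Otherwise a rise requires the label $j$ of $v$ to be available to $u$. Then $r_u\ge p_j/s$, and the expected rise is at most
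$$\frac{Cp_j/s}{1+p_j/s}\le\min\{\eta,C/3\}.$$
Both bounds are at most $\frac12$ in all three cases.

**A free $u$ and a linked $v$.** If $u$ is fresh, then
$$(1+r)(\mathbb E\,\text{gain}-1)=\beta-hr-(1+r)=\tfrac g2-\tfrac29-hr\le0.$$
Indeed, $g/2-2/9\le1/9$ always, and it is negative when $r<2/3$.

If $u$ is not fresh, then
$$(1+r_u)(\mathbb E\,\text{gain}-1)=\big(\tfrac g2-\tfrac29\big)+(r-r_u)-\psi_u\le0.$$
In Cases I and II this follows from $C\ge1$ and $\psi_0\ge\frac19$. In Case III it follows from $g/2<2/9$ and $\psi_u\ge r$.

### C.3 Two free endpoints

Put $z=\min\{r_u,r_v\}$ and $E=(1+r_u)(1+r_v)(\mathbb E\,\text{gain}-1)$. Then
$$E=E_0+I_u+I_v,\qquad E_0=\alpha-\psi_u-\psi_v-(1+r_u)(1+r_v).$$
Here $I_u$ is the sum, over labels $j$ available to $v$, of $p_j/s$ times the rise in the contribution of $u$ when $u$ is major and $X_v=j$. The term $I_v$ is symmetric.

The part of $I_u$ caused by a decrease in $r_u$ is $C\sum_j(p_j/s)^2$, summed over labels available to both samples. This is at most $\eta z$. We show that $E\le0$.

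In Cases I and II we use
$$\begin{aligned}\alpha-C(2r-r_u-r_v)-(1+r_u)(1+r_v)&=-g\Big(1-\frac{r_u}r\Big)\Big(1-\frac{r_v}r\Big)-\Big(1-\frac g{r^2}\Big)r_ur_v\\&\le-\Big(1-\frac g{r^2}\Big)r_ur_v.\end{aligned}\tag{10}$$

**Both samples are fresh.** They form a two-vertex component, so the discount applies and
$$E\le g-r^2+2r\big(\psi_0+\eta-\tfrac14\big)_+.$$
In Cases II and III the last term vanishes, so $E\le0$. In Case I we have $2\eta r\le r+\frac23$, and hence $E\le\frac43+\frac76r-r^2<0$ for $r\ge2$.

**Only $u$ is fresh.** Now $z=r_v$ and $I_u+I_v\le(\psi_0+2\eta)z$. In Case III, direct substitution gives $E\le-(1-r^2)z\le0$.

In Cases I and II, (10) gives
$$E\le-\psi_0+\big(\psi_0+2\eta-r+g/r\big)z.$$
This is affine in $z\in[0,r]$ and negative at $z=0$. At $z=r$ it equals
$$g-r^2+\psi_0(r-1)+2\eta r.$$
In Case I this is at most $1+\frac43r-r^2<0$. In Case II it is at most
$$g-r^2+\frac{r-1}5+\frac{(r+g)(1+r)}{75}.$$
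This function of $r$ increases on $[0,\sqrt{2/3}]$, where $g=r^2$, and decreases afterwards, where $g=2/3$. At $r=\sqrt{2/3}$ it is less than $-0.0367+0.0360<0$.

**Neither sample is fresh.** Now $I_u+I_v\le2\eta z$. In Case III,
$$E\le(1+r)^2-2(r+r^2)-1=-r^2\le0.$$
In Cases I and II, (10) gives
$$E\le-2\psi_0+2\eta z-(1-g/r^2)z^2.$$
In Case I this is at most $-\frac23+\frac43z-\frac56z^2\le-\frac23+\frac8{15}<0$. In Case II it is at most $-\frac25+\frac4{25}<0$.

Every comparison therefore has expected gain at most $1$. Summing over the boundedly many comparisons gives $\mathbb EG\le\mathbb EQ$, which proves (9). ∎
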